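\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf Polynomial variance functions on the cone of positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract.} We classify the natural exponential families on real symmetric $(r,r)$ matrices, $r\geq2$, whose domain of the means is the positive definite cone and whose variance function is a polynomial of any degree. Each one is generated by a Wishart measure multiplied by an entire function of a single linear form of rank one. Its variance function depends on this form, on a shape parameter $p$ and on a polynomial $q$ in one variable. The family exists if and only if $p$ is in the Gindikin set and $x^2/p+x^4q(x)$ is a real variance function on $]0,+\infty[$. When $q$ has nonnegative coefficients, it is generated by a compound Poisson mixture of Riesz distributions. On this domain of the means, every degree greater than three occurs, the degree three does not, and only the Wishart families have a homogeneous polynomial variance function.

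\smallskip\noindent{\it Keywords:} Natural exponential family, variance function, Riesz distribution, Wishart distribution, mixed distribution, Tweedie scale.}

\section{Introduction}
Let $F$ be a natural exponential family (NEF) with domain of the means $M_F$ and variance function $V_F$. Since $V_F$ determines $F$, one may classify the families by the form of $V_F$, and the polynomial case has received the most attention. On the real line, the degree two is due to Morris [20] and the degree three to Letac and Mora [18]. Moreover, every nonzero polynomial with nonnegative coefficients and without constant term is a variance function with domain of the means $]0,+\infty[$ (see Bar-Lev [1], [2]).

In several dimensions, the known classifications prescribe the degree or the shape of $V_F$. Casalis [6] has shown that the homogeneous quadratic variance functions are those of the Wishart families on symmetric cones, and in [7] she has described the simple quadratic ones. The simple cubic families are studied by Hassairi and Letac [14], and an extension of the Wishart families on Lorentz cones by Letac and Weso{\l}owski [19].

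For random symmetric matrices, the role of the half-line is played by the cone $\Omega$ of positive definite $(r,r)$ matrices. The Wishart family with shape parameter $p$ has domain of the means $\Omega$ and variance function $P(m)/p$, where $P(m)x=mxm$. The Riesz families have rational variance functions (see Hassairi and Lajmi [13], and Graczyk, Ishi and Ko{\l}odziejek [12]). Hassairi and Louati have extended the Tweedie scale to this setting in [15]. In [16], they have mixed the Riesz distribution over its shape parameter with a multivariate Poisson law, and have obtained algebraic variance functions on $\Omega$. This raises the question of whether other mixtures have polynomial variance functions, and which of the many polynomial families of the half-line have a counterpart on $\Omega$.

We answer this question for all $r\geq2$, with no bound on the degree and no assumption of invariance or of absolute continuity. We prove (Theorem \ref{main}) that if $M_F=\Omega$ and $V_F$ is a polynomial, then
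\begin{equation}\label{V}
V_F(m)=\frac1p\,P(m)+q(\ip cm)\,(mcm)\otimes(mcm),
\end{equation}
where $p>0$, $c$ is a positive semidefinite matrix of rank one, and $q$ is a real polynomial. Such a family exists exactly when $p$ is in the Gindikin set and
\begin{equation}\label{V1}
V_1(x)=\frac{x^2}p+x^4q(x)
\end{equation}
is the variance function of a real NEF with domain of the means $]0,+\infty[$ (Theorem \ref{exist}). The matrix problem is thus reduced to a problem on the real line, which we do not study for general $q$. It follows that there is no cubic family with $M_F=\Omega$. In this sense, the inverse Gaussian and the Kendall--Ressel families have no matrix version.

The families (\ref{V}) are obtained by changing one marginal law of a Wishart family, as in the theory of cuts of Barndorff-Nielsen and Koudou [4]. The main work is to show that there are no others. The Legendre transform of the cumulant function has either a pole or a logarithmic singularity along the boundary of $\Omega$. We exclude the pole and then solve the logarithmic case. In both parts we pass to limits which, like the mixtures of [16], are invariant under the unipotent triangular group. These limits come from the highest weight argument used for moment polytopes (see Brion [5]). Two other steps have relatives elsewhere. The minimization in Proposition \ref{nondeg} recalls the use of the arithmetic--geometric mean inequality in [9], and the first half of Lemma \ref{rankone} reflects the rigidity of a rational differential with one zero and given residues (see [11]).

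\section{Exponential families on symmetric matrices}
\subsection{Variance functions}
Throughout, $r\geq2$ and $E$ is the space of real symmetric $(r,r)$ matrices, of dimension $n=r(r+1)/2$, with $\ip xy=\mathrm{tr}(xy)$. We extend this form bilinearly to the complexification $E_\C$. We write $(x\otimes y)z=\ip yz x$, and $\Det$ for the determinant of an endomorphism of $E$. A \emph{field} is a function whose values are symmetric endomorphisms. The word \emph{generic} means outside a proper algebraic subset.

For a measure $\mu$ generating a NEF $F$, we denote by $L_\mu$ its Laplace transform, by $\Theta(\mu)$ the interior of the set where $L_\mu$ is finite, and we put $k_\mu=\log L_\mu$. Let $\phi$ be the convex conjugate of $k_\mu$. It is finite in the interior of the convex support of $\mu$, and on $M_F=k'_\mu(\Theta(\mu))$ we have $\phi'=(k_\mu')^{-1}$ and $V_F=(\phi'')^{-1}$ (see [3], Chapter 9, or [17]).

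The inverse of an invertible field $V$ is locally a Hessian if and only if
\begin{equation}\label{C}
V'(m)[V(m)x]\,y=V'(m)[V(m)y]\,x,\qquad x,y\in E.
\end{equation}
In this case the maps $y\mapsto V'[Vx]V^{-1}y$ and $y\mapsto V'[y]x$ coincide. Taking traces gives
\begin{equation}\label{D}
\ip{V\,\nabla\Det V}{x}=\Det V\ \dv(Vx).
\end{equation}

\subsection{Riesz measures and invariant fields}
Let $(e_i)$ be the canonical basis of $\R^r$, let $\one=\sum e_i$, and put $|s|=\sum s_i$ for $s\in\R^r$. The matrices $c_i=e_ie_i^*$ and $c_{ij}=(e_ie_j^*+e_je_i^*)/\sqrt2$, $i<j$, form an orthonormal basis of $E$; here $^*$ denotes transposition. With $\Delta_i$ the leading principal minors and $\Delta_0=1$, we set
$$d_i(m)=\Delta_i(m)/\Delta_{i-1}(m),\qquad \Delta_s(m)=d^s=d_1^{s_1}\cdots d_r^{s_r}.$$
We identify the vector $d$ with the diagonal matrix $\diag(d)$.

The Riesz measure $R_s$, when it exists, is the positive measure on $\overline\Omega$ with Laplace transform $\Delta_s(-\theta^{-1})$ on $-\Omega$. The Riesz distribution $R(s,\sigma)$ is proportional to $e^{-\ip\sigma x}R_s(dx)$. By Gindikin's theorem (see [10], Chapter VII), for $p>0$ the measure $R_p=R_{p\one}$ exists if and only if $p$ belongs to
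$$\Lambda_r=\Big\{\frac12,1,\ldots,\frac{r-1}2\Big\}\cup\Big]\frac{r-1}2,+\infty\Big[.$$

For an invertible matrix $g$, put $\rho(g)x=g\cdot x=gxg^*$. A function $f$, a Hessian $H$ and a variance field $V$ transform by
$$f^g(m)=f(g\cdot m),\quad H^g(m)=\rho(g)^*H(g\cdot m)\rho(g),\quad V^g(m)=\rho(g)^{-1}V(g\cdot m)\rho(g)^{*-1}.$$
We have $P^g=P$. For real $g$, $V_F^g$ is the variance function of the image of $F$ by $\rho(g)^{-1}$. Let $N$ be the group of lower triangular matrices with unit diagonal. The $N$-invariant functions on $\Omega$ are the functions $\varphi(d(m))$.

We say that a field is \emph{split} if, at each diagonal point, it preserves the space of diagonal matrices and has the $c_{ij}$ as eigenvectors. The Hessian of $\varphi(d(m))$ is split. Writing subscripts for partial derivatives,
\begin{equation}\label{hess}
\text{its diagonal block is }(\varphi_{ij})\text{ and its eigenvalue on $c_{ij}$ is }-\varphi_j/d_i.
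\end{equation}
For a split variance field $W$, we write
$$v_{il}(d)=\ip{W(d)c_i}{c_l},\qquad W(d)c_{ij}=d_i\,w_{ij}(d)\,c_{ij}.$$

\begin{lemma}\label{split}
If $W$ is split and $N$-invariant, then
\begin{equation}\label{der}
\ip{W'(d)[c_{ij}]c_l}{c_{ij}}=v_{il}/d_i+\delta_{jl}w_{ij}.
\end{equation}
If $W$ also satisfies (\ref{C}), then so does the matrix field $v$ on $]0,+\infty[^r$, and
\begin{equation}\label{w}
v\,\nabla w_{ij}=w_{ij}^2\,e_j.
\end{equation}
\end{lemma}
\begin{proof}
The element $e_je_i^*$ of the Lie algebra of $N$ acts on $E$ by an endomorphism $Y$ with $Yc_l=\sqrt2\,\delta_{il}c_{ij}$ and $Yc_{ij}=\sqrt2\,c_j$. The invariance gives $W'(d)[Yd]=YW(d)+W(d)Y^*$, whence (\ref{der}). The assertion on $v$ is (\ref{C}) for diagonal $x,y$. For (\ref{w}), take $x=c_{ij}$, $y=c_l$ in (\ref{C}) and pair with $c_{ij}$.
\end{proof}

\subsection{Weights}
A function or a field $X$ has \emph{weight} $\nu\in\R^r$ if $X^{\sqrt t}=t^\nu X$ for every positive diagonal matrix $t$. The entry $m_{ij}$ has weight $(e_i+e_j)/2$, $\Delta_s$ has weight $s$, and $P$ has weight $0$. A polynomial $X$ is a finite sum of components $X_\nu$ of weights $\nu\in\frac12\Z^r$. For a polynomial variance field we put
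$$\widehat V(d)=P(d)^{-1/2}V(d)P(d)^{-1/2}=\sum_\nu d^\nu V_\nu(I_r).$$

By the Cholesky decomposition, an $N$-invariant field of weight $\nu$ is determined by its value at $I_r$. Suppose that it is also rational. With $c_{ii}=c_i$, its entry $(c_{ij},c_{hl})$ at $d$ is a multiple of $d^\nu(d_id_jd_hd_l)^{\pm1/2}$, so it vanishes unless all the exponents are integers. This gives the following \emph{parity rule}: if $\nu\in\Z^r$, the field is split; if $\nu\notin\Z^r$, its entries $(c_i,c_l)$ and $(c_{ij},c_{ij})$ vanish at diagonal points. In particular, if the field is nonzero and positive semidefinite, then $\nu\in\Z^r$.

For a polynomial $X$, let $\cW(X)$ be the set of $\nu$ such that $X^g_\nu=(X^g)_\nu\neq0$ for some $g$. This set is finite and invariant under permutations of the coordinates. For generic $g$, which may be taken real, $X^g_\nu\ne0$ for all $\nu\in\cW(X)$. A vector is \emph{dominant} if its coordinates are nonincreasing, and \emph{strictly dominant} if they are decreasing. We say that $\xi$ \emph{exposes} $\cF\subset\cW(X)$ if $\cF$ is the set where $\ip\xi\cdot$ is maximal.

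\begin{lemma}\label{face}
If a strictly dominant $\xi$ exposes $\cF$, then the elements of $\cF$ are dominant and $X^g_\cF=\sum_{\nu\in\cF}X^g_\nu$ is $N$-invariant.
\end{lemma}
\begin{proof}
The first assertion follows from the invariance under permutations. Let $h$ be the maximum of $\ip\xi\cdot$ and let $a_t=\diag(t^{\xi_i/2})$. Then
\begin{equation}\label{lim}
X^g_\cF=\lim_{t\to+\infty}t^{-h}X^{ga_t},
\end{equation}
locally uniformly in $g$. For $u\in N$ we have $ga_tu=g(a_tua_t^{-1})a_t$ and $a_tua_t^{-1}\to I_r$, so the limit is invariant under $u$.
\end{proof}

By (\ref{lim}), $V^g_\cF$ inherits (\ref{C}) from $V$. For real $g$, it is positive semidefinite on $\Omega$ if $V$ is.

\subsection{Two lemmas on rational functions}
\begin{lemma}\label{res}
If a complex polynomial $Q$ has at least two distinct roots, then $dt/Q(t)$ has a nonzero residue at two of them at least.
\end{lemma}
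\begin{proof}
The sum of the residues is zero. If they all vanished, the primitive of $1/Q$ which vanishes at infinity would be rational. Counted with multiplicities, it would have at most $\deg Q-2$ poles, and a zero of order $\deg Q-1$ at infinity. This is impossible.
\end{proof}

\begin{lemma}\label{count}
Let $l\geq2$, let $\eta_1,\ldots,\eta_l$ be positive integers, $z=d_1^{\eta_1}\cdots d_l^{\eta_l}$, $\varepsilon\in\{0,1\}$ and $b\in\C$. Let $U$ be a complex polynomial having a nonzero root, with $\eta_1\deg U>\varepsilon$. Put
$$\varphi=d_1^\varepsilon\,(G(z)+b\log d_1),\qquad\text{where } zG'(z)=-1/U(z).$$
Then $M=U(z)d_1^{-\varepsilon}(d_id_j\varphi_{ij})$ is a rational function of $z$, regular at $0$. If $M(0)$ is invertible, the inverse of $(\varphi_{ij})$ is not a polynomial in $d$.
\end{lemma}
\begin{proof}
With $u=zU'/U$ and $b'=(2\varepsilon-1)b$, differentiation gives
$$M=\diag(\eta)-\varepsilon(e_1\eta^*+\eta e_1^*)+u\,\eta\eta^*+b'Ue_1e_1^*.$$
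Taking the Schur complement of the last $l-1$ rows and columns, we get
$$\det M=\eta_2\cdots\eta_l\Big[\alpha+\eta_1|\eta|u+b'U\big(1+(|\eta|-\eta_1)u\big)\Big],$$
where $\alpha=\eta_1$ if $\varepsilon=0$ and $\alpha=-|\eta|$ if $\varepsilon=1$. The bracket has a pole at each nonzero root of $U$, and it is not zero at $0$. At infinity it has a pole if $b'\neq0$, and otherwise the positive limit $\alpha+\eta_1|\eta|\deg U$. It therefore vanishes at some $z\in\C\setminus\{0\}$ with $U(z)\neq0$. There $(\varphi_{ij})$ is finite and singular, so its inverse is not a polynomial.
\end{proof}

\section{Mixtures of Riesz distributions with polynomial variance function}
\begin{theorem}\label{exist}
Let $p>0$, let $c\in\overline\Omega$ have rank one, and let $q$ be a real polynomial. Then (\ref{V}) is the variance function of a NEF $F$ with $M_F=\Omega$ if and only if

\noindent i) $p\in\Lambda_r$, and

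\noindent ii) (\ref{V1}) is the variance function of a real NEF with domain of the means $]0,+\infty[$.

\noindent In this case, $F$ is generated by $f(\ip cx)R_p(dx)$, where $f$ is entire and $f(x)x^{p-1}dx$ on $]0,+\infty[$ generates the real family.
\end{theorem}
\begin{proof}
We may take $c=c_1$. In both directions $V_1>0$ on $]0,+\infty[$, since $V_1(m_{11})$ is the entry $(c_1,c_1)$ of (\ref{V}). Let $\phi_1''=1/V_1$, and write
$$m=\begin{pmatrix}x&xb^*\\xb&xbb^*+S\end{pmatrix},\qquad \phi(m)=\phi_1(x)-p\log\det S.$$
Then $\phi''=pP^{-1}+(1/V_1-p/x^2)\,c\otimes c$. As $\ip{P(m)c}c=x^2$, the inverse of this rank one perturbation is (\ref{V}).

Decompose $\theta$ into the same blocks. The equation $\theta=\phi'(m)$ reads
$$S=-p\,\theta_{22}^{-1},\qquad b=-\theta_{22}^{-1}\theta_{21},\qquad\phi_1'(x)=\tau:=\theta_{11}-\theta_{12}\theta_{22}^{-1}\theta_{21}.$$
Hence, up to a constant factor, the exponential of the conjugate of $\phi$ is
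\begin{equation}\label{L}
L(\theta)=L_1(\tau)\det(-\theta_{22})^{-p},
\end{equation}
where $\log L_1$ is the conjugate of $\phi_1$. Since $1/V_1-p/x^2$ is analytic at $0$, $x$ is an analytic function of $\zeta=-1/\tau$ near $\zeta=0$, with $x\sim p\zeta$. Consequently, for small $\zeta>0$,
\begin{equation}\label{L1}
L_1(\tau)=\sum_{j\geq0}\alpha_j\zeta^{p+j},\qquad\alpha_0>0.
\end{equation}

Suppose that $F$ exists. Then (\ref{L}) is the Laplace transform of a generating measure. Fixing $\theta_{12}=0$ and $\theta_{22}=-I_{r-1}$, we see that $L_1$ is a Laplace transform, which gives ii). By (\ref{L1}), $t^{rp}L(t\theta)\to\alpha_0\det(-\theta)^{-p}$ on $-\Omega$ as $t\to+\infty$. The continuity theorem and Gindikin's theorem give i).

Conversely, assume i) and ii), and let $\mu_1$ have Laplace transform $L_1$. By (\ref{L1}), $\mu_1(dx)=f(x)x^{p-1}dx/\Gamma(p)$ with the entire function $f(x)=\sum\alpha_jx^j/(p)_j$, where $(p)_j=\Gamma(p+j)/\Gamma(p)$. Thus $f\geq0$ on $[0,+\infty[$, and $\mu=f(x_{11})R_p$ is a positive measure on $\overline\Omega$. Differentiating $\det(-\theta)^{-p}=\zeta^p\det(-\theta_{22})^{-p}$ in $\theta_{11}$ shows that $x_{11}^jR_p/(p)_j$ has Laplace transform $\zeta^j\det(-\theta)^{-p}$. Therefore $L_\mu=L$ when $-\theta_{22}$ is positive definite and $-\tau$ is large. As functions of $\theta_{11}$, both sides are Laplace transforms, so the equality holds on all of $\phi'(\Omega)$. Hence $F(\mu)$ has domain of the means $\Omega$ and variance function (\ref{V}).
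\end{proof}

Since $\zeta=\Delta_{e_1}(-\theta^{-1})$, the proof shows that $\mu=\sum_j\alpha_jR_{p\one+je_1}$. In the following case, this is a mixture with respect to a compound Poisson law.

\begin{theorem}\label{mix}
Let $p\in\Lambda_r$ and $c=c_1$, and let $q$ have nonnegative coefficients. Then the family with variance function (\ref{V}) on $\Omega$ exists. There are $y_j\geq0$ such that, for $\sigma\in\Omega$ with $\zeta=(\sigma^{-1})_{11}$ small enough, it contains the mixture of $R(p\one+Je_1,\sigma)$ with respect to the law of $J=\sum_{j\geq2}jJ_j$, where the $J_j$ are independent Poisson variables with means $y_j\zeta^j/j$.
\end{theorem}
\begin{proof}
Condition ii) holds by the result of Bar-Lev recalled in the introduction. Choose $\phi_1'(x)=-p/x+O(x)$. Then $x=\zeta(p+y)$ with $y=\sum_{j\geq2}y_j\zeta^j$, and $dx/d\tau=V_1(x)$ becomes
$$\zeta y'-y=y^2/p+\zeta^2(p+y)^4\,q(\zeta(p+y)).$$
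By induction, all the $y_j$ are nonnegative. As $d\log L_1/d\zeta=(p+y)/\zeta$, (\ref{L}) is proportional to $\det(-\theta)^{-p}\exp(\sum_jy_j\zeta^j/j)$. The element of the family with parameter $\theta=-\sigma$ is therefore the stated mixture.
\end{proof}

\section{The classification}
\begin{theorem}\label{main}
Let $r\geq2$, and let $F$ be a NEF on $E$ such that $M_F=\Omega$ and $V_F$ is a polynomial. Then $V_F$ is of the form (\ref{V}), with $p>0$, $c\in\overline\Omega$ of rank one and $q$ a real polynomial.
\end{theorem}

\begin{cor}
For $r\geq2$, consider the NEFs with $M_F=\Omega$ and polynomial $V_F$.

\noindent i) The possible degrees of $V_F$ are $2$ and all the integers $\geq4$.

\noindent ii) If $V_F$ is homogeneous, or invariant under the orthogonal group, then $F$ is a Wishart family.

\noindent iii) Up to the maps $x\mapsto gxg^*$, there is exactly one family of degree $4$ for each $p\in\Lambda_r$.

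\noindent iv) None of these families is infinitely divisible.
\end{cor}
\begin{proof}
If $q\neq0$, then (\ref{V}) has degree $4+\deg q$, has a nonzero quadratic part, and determines the line $\R c$. With Theorem \ref{mix}, this gives i) and ii). In degree $4$, $q$ is a constant, which is positive because $V_1>0$, and it can be absorbed in $c$. Finally, the $t$-th power of convolution has variance function $tV_F(m/t)$, so it can exist only if $tp\in\Lambda_r$.
\end{proof}

We establish several intermediate results before proving Theorem \ref{main}. In Subsections 4.1 and 4.2, $F$ satisfies its hypotheses and $V=V_F$.

\subsection{The behaviour at the boundary of $\Omega$}
Every closed rational $1$-form on $\C^n$ is equal to $dR+\sum a_j\,df_j/f_j$, with $R$ rational, $f_j$ irreducible polynomials and $a_j$ constants (see [8]). Since $\phi''=V^{-1}$ is rational, this applies to the differentials of the components of $\phi'$ and of $\ip{\phi'(m)}m-\phi(m)$. Hence $\phi$ is locally the sum of a rational function and of terms $\ell_j\log f_j$ with $\ell_j$ affine.

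The polynomial $\det$ is irreducible, and $\partial\Omega$ is Zariski dense in its zero set. There are therefore an affine function $\ell$ and an integer $k\geq0$ such that, near a generic point of $\partial\Omega$,
\begin{equation}\label{loc}
\phi=-\ell\log\det+B/{\det}^k,
\end{equation}
where $B$ is analytic, and does not vanish at this point if $k\geq1$. We put
$$D=\Det(P^{-1}V)=\Det V/{\det}^{r+1}.$$

\begin{prop}\label{bdry}
i) The family $F$ is concentrated on $\overline\Omega$. For real $g$, positive diagonal $d$ and $i<j$,
\begin{equation}\label{mom}
\tfrac12\ip{\widehat{V^g}(d)c_{ij}}{c_{ij}}\leq1+\ip{\widehat{V^g}(d)c_i}{c_j}.
\end{equation}
ii) The elements of $\cW(V)$ have nonnegative coordinates.

\noindent iii) If $k\geq1$, then $D$ is a polynomial divisible by $\det$.

\noindent iv) If $k=0$, then $V=P/p+PKP$, with $p>0$ and $K$ a polynomial field.
\end{prop}
\begin{proof}
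We first show that $(k,\ell)\neq(0,0)$. Otherwise $\phi$ is analytic at some $m_0\in\partial\Omega$, and $\phi''(m_0)$ has inverse $V(m_0)$. Then $k_\mu$ extends analytically to a neighbourhood of $\theta_0=\phi'(m_0)\in\overline{\Theta(\mu)}$. The Laplace transform of a positive measure is singular at its abscissa of convergence ([21], Chapter II). Applied on a segment from $\Theta(\mu)$ to $\theta_0$, this shows that $L_\mu$ is finite beyond $\theta_0$. Thus $\theta_0\in\Theta(\mu)$ and $m_0\in M_F$, which is false.

Take generic $g$ and $d_1,\ldots,d_{r-1}$, replace $V$ by $V^g$, and let $s=d_r\to0$. By (\ref{loc}), $\phi'(d)$ is unbounded and
\begin{equation}\label{col}
\phi''(d)c_r=\alpha s^{-k-2}(c_r+O(s)),\qquad\alpha\neq0.
\end{equation}

i) If the convex support of $F$ were not contained in $\overline\Omega$, its interior would contain a generic point of $\partial\Omega$. The convex function $\phi$ would be Lipschitz near this point, a contradiction. Inequality (\ref{mom}) says that $X_{ii}X_{jj}-X_{ij}^2$ has nonnegative expectation when $X$ has mean $d$.

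ii) By (\ref{col}), $V(d)(c_r+O(s))=O(s^2)$. Hence $V(d)c_r=O(s)$, and then $\ip{V(d)c_r}{c_r}=O(s^2)$. Together with (\ref{mom}), this bounds all the diagonal entries of the positive operator $\widehat V(d)$ as $s\to0$. Thus $V_\nu(I_r)=0$ whenever $\nu_r<0$. If some weight had a negative coordinate, a suitable strictly dominant $\xi$, with $\xi_r$ very negative, would expose a single weight $\nu$ with $\nu_r<0$. By Lemma \ref{face}, $V_\nu(I_r)\neq0$, a contradiction.

iii) As $s\to0$, $\widehat V(d)$ is bounded, while its inverse is unbounded by (\ref{col}). So $D\to0$ at generic points of $\partial\Omega$, and iii) follows.

iv) By (\ref{loc}), $\widehat V(d)^{-1}c_{1r}=\ell(d)c_{1r}+O(\sqrt s)$. Since $\widehat V$ is bounded,
$$\lim_{s\to0}\ip{\widehat V(d)c_{1r}}{c_{1r}}=1/\ell(d_1,\ldots,d_{r-1},0).$$
By ii), the left side is a polynomial in the $\sqrt{d_i}$, so both sides are constant. As $g$ is generic, the linear part of $\ell$ vanishes on all the matrices of rank one. Hence $\ell$ is a constant $p$, which is positive. From $V^{-1}=pP^{-1}+B''$ we get
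$$K:=P^{-1}(V-P/p)P^{-1}=-p^{-2}(B''-B''VB'').$$
The denominators of $K$ are powers of $\det$, and $K$ is regular at generic points of $\partial\Omega$. Thus $K$ is a polynomial.
\end{proof}

\subsection{The absence of a pole}
We assume here that $k\geq1$, and we will reach a contradiction. Convexity alone would not suffice, since $1/\det m$ has the polynomial inverse Hessian $\det(m)\big(P(m)-m\otimes m/(r+1)\big)$.

We replace $V$ by $V^g$, for a real $g$ which is generic for both $V$ and $D$. By Proposition \ref{bdry} iii), all the coordinates of the elements of $\cW(D)$ are at least $1$. The first task is to find a limit (\ref{lim}) of $V$ which is invertible.

\begin{lemma}\label{vertex}
Suppose that a strictly dominant $\xi$ exposes $\{\nu\}\subset\cW(V)$ and $\{\kappa\}\subset\cW(D)$. Then
$$\sum_{i=1}^r i\,\nu_i/\kappa_i\geq1.$$
If equality holds and $\nu_r>0$, then $V_\nu(I_r)$ is positive definite and $\ip{V_\nu(I_r)c_1}{c_2}<0$.
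\end{lemma}
\begin{proof}
By Lemma \ref{face} and the parity rule, $V_\nu$ is $N$-invariant and split. Write
$$v_{il}=d^\nu d_id_lA_{il},\qquad w_{ij}=d^\nu d_j\gamma_{ij},$$
with $A$ positive semidefinite and $\gamma_{ij}\geq0$, and put $\beta=A\nu$. Lemma \ref{split} gives
\begin{gather}
A_{ii}(\beta_l+A_{il})=A_{il}(\beta_i+A_{il}),\label{A1}\\
A(\nu+e_j)=\gamma_{ij}e_j\quad\text{whenever }\gamma_{ij}\neq0.\label{A2}
\end{gather}
In particular $A\neq0$. In the limit (\ref{lim}), the identity (\ref{D}) holds with $V_\nu$ and $\det^{r+1}\Delta_\kappa$ in place of $V$ and $\Det V$. At $I_r$, with $x=c_l$, and by (\ref{der}), it reads
$$\sum_jA_{lj}(\kappa_j+r+1)=\sum_jA_{lj}(\nu_j+1)+A_{ll}+\sum_j(r-j)A_{lj}+\sum_{i<l}\gamma_{il},$$
that is,
\begin{equation}\label{A3}
\sum_jA_{lj}(\kappa_j+j-\nu_j)=A_{ll}+\sum_{i<l}\gamma_{il}.
\end{equation}

Consider two nonzero columns $i,l$ of $A$. If they are proportional, (\ref{A1}) shows that they are equal. Otherwise $A_{ii}A_{ll}>A_{il}^2$, and (\ref{A1}) for $(i,l)$ and $(l,i)$ gives $\beta_i=\beta_l=-A_{il}$. Group the indices of equal nonzero columns into classes $I_\alpha$. Let $\bar A$ be the matrix induced on the classes, and write $\bar x_\alpha=\sum_{i\in I_\alpha}x_i$. For some numbers $\tau$ and $\delta_\alpha$, we then have
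$$\bar A=\diag(\delta_\alpha)-\tau\one\one^*,\qquad\bar A\bar\nu=\tau\one.$$
Since $\nu$ has nonnegative coordinates, $\tau\geq0$, and so $\delta_\alpha>0$. If $\bar Ax=0$, then $\tau|x|=\ip x{\bar A\bar\nu}=0$, and hence $x=0$. Thus $\bar A$ is positive definite.

By (\ref{A2}), $\gamma_{ij}\neq0$ implies that $\{j\}$ is a class $I_\alpha$ and that $\gamma_{ij}=\delta_\alpha$. Put
$$i_\alpha=\min I_\alpha,\qquad n_\alpha=1+\#\{i<i_\alpha:\ \gamma_{ii_\alpha}\neq0\}\leq i_\alpha,\qquad n'=\sum_\alpha n_\alpha.$$
For $l\in I_\alpha$, the right side of (\ref{A3}) is $n_\alpha\delta_\alpha-\tau$. This is the coordinate $\alpha$ of $\bar A\big((n_\alpha)+(n'-1)\bar\nu\big)$. As $\bar A$ is invertible, we deduce that
$$n'\bar\nu_\alpha=\bar\kappa_\alpha+\sum_{j\in I_\alpha}j-n_\alpha\geq\kappa_{i_\alpha}.$$
Because $\kappa$ is dominant, $i/\kappa_i$ increases with $i$. Therefore
$$\sum_i\frac{i\,\nu_i}{\kappa_i}\geq\sum_\alpha\frac{i_\alpha\bar\nu_\alpha}{\kappa_{i_\alpha}}\geq\sum_\alpha\frac{i_\alpha}{n'}\geq1.$$
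In case of equality, $\nu$ vanishes outside the classes, the classes are singletons, and $n_\alpha=i_\alpha$. If also $\nu_r>0$, all the $\nu_i$ are positive by dominance. Then $A=\bar A$, all the $\gamma_{ij}$ are positive, and $A_{12}=-\tau<0$.
\end{proof}

\begin{prop}\label{nondeg}
Some strictly dominant vector exposes a single weight $\lambda\in\cW(V)$ such that the $\lambda_i$ are positive integers, $V_\lambda(I_r)$ is positive definite, and $\ip{V_\lambda(I_r)c_1}{c_2}<0$.
\end{prop}
\begin{proof}
Choose $\kappa\in\cW(D)$ minimizing $\sum_ii\log\kappa_i$. By the invariance under permutations, $\kappa$ is dominant. Put $a_i=i/\kappa_i$, so that $-a$ is strictly dominant and $\ip a\kappa=n$. For $\kappa'\neq\kappa$ in $\cW(D)$,
$$\ip a{\kappa'-\kappa}=\sum_ii\Big(\frac{\kappa_i'}{\kappa_i}-1\Big)>\sum_ii\log\frac{\kappa'_i}{\kappa_i}\geq0.$$
Thus $-a$ exposes $\{\kappa\}$. Let it expose $\cF$ in $\cW(V)$. Each vertex $\nu$ of the convex hull of $\cF$ is exposed alone by a vector close to $-a$, so $\ip a\nu\geq1$ by Lemma \ref{vertex}. Hence $\ip a\cdot\geq1$ on $\cW(V)$.

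On the other hand, since $D=\Det(P^{-1}V)$, $\kappa$ is a sum of $n$ elements of $\cW(V)$. It follows that $\ip a\cdot=1$ on $\cF$, and that $\kappa/n$ is in the convex hull of $\cF$. As $\kappa_r>0$, some vertex $\lambda$ has $\lambda_r>0$. We conclude by the equality case of Lemma \ref{vertex} and the parity rule.
\end{proof}

\begin{prop}\label{nopole}
The case $k\geq1$ is impossible.
\end{prop}
\begin{proof}
\emph{Step 1: an edge issued from $\lambda$.} If $\xi$ exposes $\{\lambda\}$, then $\ip\xi\lambda\leq0$. Otherwise (\ref{mom}) would fail for $(i,j)=(1,2)$, $d_l=t^{\xi_l}$ and large $t$. Start from a generic strictly dominant $\xi$ which exposes $\{\lambda\}$, and move it along $\xi+t\one$, $t\geq0$. As $|\lambda|>0$, there is a first time at which other weights are exposed as well. We obtain a strictly dominant $\xi$, with $\ip\xi\lambda\leq0$, which exposes a set $\cF\supsetneq\{\lambda\}$. By genericity,
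$$\cF\subset\{\lambda+j\eta:\ j=0,1,2,\ldots\}$$
for some $\eta\in\frac12\Z^r$ with $|\eta|>0$ and $\ip\xi\eta=0$. The field $W=V_\cF$ is $N$-invariant, positive semidefinite and generically invertible, and it satisfies (\ref{C}).

\smallskip\emph{Step 2: $W$ is split.} Let $H$ be an $N$-invariant Hessian on $\Omega$, of weight $\omega$. The weights of the affine functions are $0$ and the $(e_i+e_j)/2$. Suppose that $\omega$ is not one of them. After adding an affine function to a potential of $H$, we may write $H=f''$ with $f$ of weight $\omega$. The derivative of $f$ along the action of $e_je_i^*$, $i<j$, is affine, of weight $\omega+(e_i-e_j)/2$. Hence
\begin{equation}\label{alt}
f\in\R\Delta_\omega\qquad\text{or}\qquad\omega=\omega'+(e_j-e_i)/2,
\end{equation}
where $i<j$ and $\omega'$ is the weight of an affine function.

Now expand $(\sum_jz^jV_{\lambda+j\eta})^{-1}$ in powers of $z$, at $0$ and at infinity. In each expansion, the coefficient of $z^j$ is a rational $N$-invariant Hessian of weight $-\lambda+j\eta$. It is regular on $\Omega$, since the triangular group is transitive.

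Suppose that the expansion at $0$ has a nonzero coefficient of weight $\omega\notin\Z^r$. By the parity rule, this coefficient is not split. So either $\omega=(e_i+e_j)/2$ with $i<j$, or the second case of (\ref{alt}) holds. In the latter case $\omega'\neq0$, because $\ip\xi\omega=-\ip\xi\lambda\geq0$. In all cases, $|\omega|=1$ and $\omega_j>0$ for some $j\geq2$. It follows that $\eta_j>0$. Since $|\eta|>0$, there is only one such coefficient, so its nonzero entries at $I_r$ also appear in the expansion at infinity.

The leading coefficient at infinity is positive semidefinite, so its weight $\omega^*$ is in $\Z^r$. Thus $\omega^*=\omega+t\eta$ with $t>0$, which gives $|\omega^*|>1$ and $\omega_j^*>0$. By (\ref{alt}), this coefficient is the Hessian of $C\Delta_{\omega^*}$. Convexity along the rays gives $C>0$. But by (\ref{hess}), its eigenvalue on $c_{1j}$ at $I_r$ is $-C\omega_j^*<0$, a contradiction. Hence $W$ is split and $\cF\subset\Z^r$. From now on we take $\eta$ primitive in $\Z^r$, and put $z=d^\eta$.

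\smallskip\emph{Step 3: the diagonal block.} By Lemma \ref{split}, for small $z>0$ we have $v^{-1}=(\varphi_{ij})$ and $\nabla(1/w_{1j})=-v^{-1}e_j$. We may thus choose $\varphi$ so that
$$\varphi_j=-1/w_{1j},\qquad w_{1j}=d_jd^\lambda Q_j(z),\qquad j\geq2,$$
where the $Q_j$ are polynomials with $Q_j(0)>0$. Also $(d_id_j\varphi_{ij})=d^{-\lambda}M(z)$, where $M^{-1}$ is a polynomial in $z$ and $M(0)$ is positive definite. The matrix $M$ is not constant. Otherwise, comparing the degrees in $z$ in (\ref{w}) would give $W=V_\lambda$. One of the three following cases holds.

\smallskip a) \emph{For some $j\geq2$, $\eta_j\neq0$ and $Q_j$ is not constant.} As a polynomial in $d_j$, $w_{1j}$ has a nonzero root, and also the root $0$ by Proposition \ref{bdry} ii). By Lemma \ref{res}, $1/w_{1j}$ has a nonzero residue in $d_j$. The substitution $d_j=x\prod_{l\neq j}d_l^{-\eta_l/\eta_j}$ shows that this residue is a constant times $d^\omega$, where $\omega=-\lambda+(\lambda_j/\eta_j)\eta$. Now
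$$\partial_l(1/w_{1j})=\partial_j(1/w_{1l})\quad(l\geq2),\qquad\partial_1^2(1/w_{1j})=-\partial_j\varphi_{11}$$
are derivatives in $d_j$ of rational functions, so they have no residues. Hence $\omega=\varepsilon e_1$ with $\varepsilon\in\{0,1\}$. Thus $\lambda+\varepsilon e_1=n_0\eta$ with $n_0$ a positive integer, and all the $\eta_i$ are positive.

For $l\geq2$, we get $d_l\varphi_l=-d_1^\varepsilon S_l(z)$ with $S_l=z^{-n_0}/Q_l$. The symmetry of $\varphi''$ gives $\eta_jS_l'=\eta_lS_j'$, and all the $S_l$ vanish at infinity. So $S_l=\eta_l/U$ with $U=\eta_jz^{n_0}Q_j$. With $G$ as in Lemma \ref{count}, it follows that $\varphi=d_1^\varepsilon G(z)+\chi(d_1)$. Moreover $d_1^{2-\varepsilon}\chi''(d_1)$ is a function of $z$, hence a constant. Up to an affine function, $\varphi$ is therefore as in Lemma \ref{count}, and $\deg U\geq2$. That lemma shows that $v$ is not a polynomial, a contradiction.

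\smallskip b) \emph{For some $j\geq2$, $\eta_j\neq0$ and $Q_j$ is constant.} Then $\varphi$ is the sum of a multiple of $d^{-\lambda}$ and of a function independent of $d_j$. Hence $M(z)=M(0)+z^iM_1$, where $i=\lambda_j/\eta_j$ is a positive integer. As $\det M$ has no complex zero, the real symmetric matrix $M(0)^{-1/2}M_1M(0)^{-1/2}$ has no nonzero eigenvalue. So $M$ is constant, a contradiction.

\smallskip c) $\eta=e_1$. Then $\varphi=d^{-\lambda}/(\lambda_2Q_2(z))+\chi$, with $\chi$ independent of $d_2$. The matrix $(d_id_j\chi_{ij})$ is also proportional to $d_2^{-\lambda_2}$, so it vanishes. As $M$ is not constant, neither is $Q_2$. With $u=\lambda_1+zQ_2'/Q_2$, a computation as in Lemma \ref{count} gives
$$\det M=C\,Q_2^{-r}\big[u^2+(1+|\lambda|-\lambda_1)(u-zu')\big],\qquad C>0.$$
The bracket has a double pole at each root of $Q_2$, and finite positive values at $0$ and at infinity. It thus vanishes at a point where $M$ is finite. This contradicts the fact that $M^{-1}$ is a polynomial.
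\end{proof}

\subsection{The logarithmic case}
This part is algebraic, and we work over $\C$. Let $h$ be a holomorphic germ at $0\in E_\C$, with $h(0)=0$ and $h'(0)=0$. The inverse Hessian of $-\log\det+h$ is $P+PKP$, where
\begin{equation}\label{K}
K=-h''(I+Ph'')^{-1},\qquad h''=-(I+KP)^{-1}K.
\end{equation}
We say that $h$ is \emph{admissible} if $K$ is a polynomial. In this case, $h^g$ is admissible for every invertible complex $g$. Expanding (\ref{K}) in geometric series gives two further properties.

First, the restriction of $h$ to the upper left $(2,2)$ block is admissible, because $P(m)$ factors through this block when $m$ belongs to it.

Second, each weight of $h$ is a sum of weights of $K$, and conversely. These weights are nonzero and have nonnegative coordinates. They thus generate the same pointed polyhedral cone $C(h)$. A sum of weights lies on an extreme ray of $C(h)$ only if all its terms do. Hence \emph{the part of $h$ whose weights lie on an extreme ray of $C(h)$ is nonzero and admissible}, and its field is the corresponding part of $K$.

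Let $\cR=\{xx^*:x\in\C^r\}$ be the cone of matrices of rank at most one. If a germ vanishes on $\cR$, so does each of its weight components.

\begin{lemma}\label{ideal}
An admissible germ which vanishes on $\cR$ is zero.
\end{lemma}
\begin{proof}
Suppose that $h\neq0$, and replace $h$ by $h^g$ with $g$ generic. Then $C(h)$ is generated by $\cW(P+PKP)$, so it is invariant under permutations. Take an extreme ray $\R_+\eta$, with $\eta$ primitive in $\Z^r$. The vectors $\xi$ which expose this ray form a nonempty open subset of $\eta^\perp$. As $\eta$ has nonnegative coordinates, one of them has distinct coordinates. After a permutation of $\eta$, we may take it strictly dominant.

By Lemma \ref{face}, $\eta$ is dominant, and the part of $h$ on the ray has an $N$-invariant Hessian. This part is therefore $N$-invariant, and equal to $f(z)$ with $z=\Delta_\eta$ and $f$ not constant. We have $\eta_2>0$, since $f(z)$ vanishes on $\cR$. Let $l\geq2$ be the number of positive $\eta_i$.

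Apply (\ref{hess}) to $\varphi=-\sum\log d_i+f(z)$. For $2\leq j\leq l$, we find that $1/(1-\eta_jzf'(z))$ is a nonconstant polynomial. So $zf'$ is rational and tends to $1/\eta_j$ at infinity. Hence $\eta_2=\cdots=\eta_l$, and $U=1/(\eta_2^{-1}-zf')$ is a nonconstant polynomial with $U(0)=\eta_2$. With $G=f-\eta_2^{-1}\log z$, we have
$$\varphi=G(z)+(\eta_1/\eta_2-1)\log d_1-\sum_{j>l}\log d_j.$$
Lemma \ref{count} applies to the first $l$ variables, with $\varepsilon=0$ and $M(0)=\eta_2I_l$. This contradicts the admissibility of $f(z)$.
\end{proof}

\begin{lemma}\label{rankone}
Let $h$ be admissible and nonzero. There are $c\in E_\C\setminus\{0\}$ and a nonconstant polynomial $a_0(y)=1+O(y^2)$ such that
$$h(m)=h_0(\ip cm)\ \text{ on }\cR,\qquad\text{where }\ y^2h_0''(y)=1/a_0(y)-1$$
and $h_0(0)=h_0'(0)=0$.
\end{lemma}
\begin{proof}
On $\cR$ we have $P(m)=m\otimes m$. With $a=1+\ip{Km}m$, (\ref{K}) gives on $\cR$
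\begin{equation}\label{R}
h''=-K+\frac{Km\otimes Km}a,\qquad h''m=-\frac{Km}a,\qquad\ip{h''m}m=\frac1a-1.
\end{equation}
Write $m=t\,xx^*$ and $a=\sum_{j=0}^s\alpha_j(x)t^j$, with $\alpha_s\neq0$. If $s=0$, then $h$ vanishes on $\cR$, contrary to Lemma \ref{ideal}. So $s\geq1$. We let $x$ vary in a small ball where $\alpha_s$ does not vanish.

The form $\ip{h''m}{dm}=d(\ip{h'}m-h)$ is closed. By (\ref{R}), its pullback is
$$\Big(\frac1a-1\Big)\frac{dt}t+\sum_i\frac{\beta_i}a\,dx_i,$$
where the $\beta_i$ are polynomials vanishing at $t=0$. Thus, as $t\to\infty$,
\begin{equation}\label{closed}
\partial_t(\beta_i/a)=t^{-1}\partial_{x_i}(1/a)=O(t^{-s-1}).
\end{equation}
Hence $\beta_i/a=b_i(x)+O(t^{-s})$, so that $\beta_i-b_ia$ is a bounded polynomial in $t$. Its value at $t=0$ gives $\beta_i=b_i(a-1)$. Inserting this in (\ref{closed}), we get $\partial_{x_i}\alpha_j=-jb_i\alpha_j$. Consequently, with $y(x)=\alpha_s(x)^{1/s}$, the ratios $\alpha_j/y^j$ are constant. So $a=a_0(t\,y(x))$ for a polynomial $a_0$ of degree $s$.

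By Lemma \ref{res}, $dy/(y^2a_0(y))$ has a nonzero residue $\gamma$ at some root $y_0$ of $a_0$. The pullback of the vector-valued form $h''(m)\,dm$ is closed, and by (\ref{R}) its poles lie on $a=0$. Its residue at $t=y_0/y(x)$ is therefore independent of $x$; call it $\gamma c$. Pairing it with $xx^*$ and using (\ref{R}), we obtain $\gamma\ip c{xx^*}=\gamma\,y(x)$. Thus $a=a_0(\ip cm)$ on $\cR$. It remains to integrate the last equality of (\ref{R}) twice along each ray.
\end{proof}

\begin{prop}\label{log}
Every admissible germ is a function of $\ip cm$, for some $c\in E_\C$ of rank one.
\end{prop}
\begin{proof}
Let $h\neq0$. By Lemma \ref{rankone}, $h=h_0(y)+h_1$, where $y=\ip cm$ and $h_1$ vanishes on $\cR$. We use the action of the complex linear group. If $c$ has rank one, we may assume that $y=m_{11}$. If $c$ has rank at least two, we may assume that $y=m_{12}$ on the upper left $(2,2)$ block, and after restriction that $r=2$.

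In both cases, the weights of $h_0(y)$ lie on one ray. The part of $h$ on any other extreme ray of $C(h)$ would be nonzero, admissible and zero on $\cR$, contrary to Lemma \ref{ideal}. So all the weights of $h$ lie on this ray. In the first case, $h$ is a function of $m_{11}$, as required.

It remains to exclude the second case, in which $h$ is a function of $y=m_{12}$ and $z=m_{11}m_{22}$. Put $\delta=\det m=z-y^2$ and $\Phi(y,z)=-\log\delta+h$. Let $H$ be the Hessian matrix of $\Phi$ in the coordinates $(m_{11},m_{22},y)$. Its inverse is a polynomial, and
$$H\,(m_{11},-m_{22},0)^*=\Phi_z\,(-m_{22},m_{11},0)^*.$$
Hence $w=1/\Phi_z$ is a polynomial in $(y,z)$. Since $\Phi_z=-1/\delta+\partial_zh_1$, we can write $w=-\delta(1+\delta\widetilde w)$ with $\widetilde w$ a polynomial, and then
$$\partial_zh_1=\widetilde w/(1+\delta\widetilde w).$$
As $h_1=0$ for $\delta=0$, integration in $z$ extends $h_1$ holomorphically to a neighbourhood of the whole cone $\delta=0$.

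Let $y_0$ be a root of $a_0$. It is nonzero, and it is a pole of $h_0''$. At the points with $y=y_0$ and small $\delta\neq0$, the entry $(y,y)$ of $H$ has a pole and the other entries are regular. So on the plane $y=y_0$, the last row and column of $H^{-1}$ vanish. The remaining block of $H^{-1}$ is the inverse Hessian of $G(m_{11}m_{22})$, where $G'=1/U$ and $U(z)=w(y_0,z)$. The determinant of this Hessian is
$$-G'(G'+2zG'')=-U^{-2}(1-2zU'/U).$$
The last factor has a pole at each nonzero root of $U$, and $y_0^2$ is such a root. Its values at $0$ and at infinity are odd integers. It therefore vanishes at a point where the Hessian is finite. This is impossible, since $H^{-1}$ is a polynomial.
\end{proof}

We can now conclude.

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{nopole}, $k=0$. By Proposition \ref{bdry} iv), $V_F=P/p+PKP$ with $p>0$ and $K$ a real polynomial field. The field
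$$(pV_F)^{-1}-P^{-1}=-(I+pKP)^{-1}pK$$
is holomorphic at $0$ and is a Hessian. It is thus the Hessian of an admissible germ $h$. By Proposition \ref{log}, $h=h_0(y)$, where $y=\ip cm$ and $c\in E_\C$ has rank one. Since $\ip{P(m)c}c=y^2$, (\ref{K}) gives
$$K=q(y)\,c\otimes c,\qquad q=-\frac{h_0''}{p\,(1+y^2h_0'')},$$
and $q$ is a polynomial. If $q=0$, any $c\in\overline\Omega$ of rank one will do. Otherwise the line $\C c$ is the range of the real operator $K(m)$ for generic real $m$. We may then rescale $c$ so that $c\in\overline\Omega$, and $q$ becomes real. As $P(m)(c\otimes c)P(m)=(mcm)\otimes(mcm)$, we obtain (\ref{V}).
\end{proof}

\bigskip\centerline{\large\bf References}\medskip
\begingroup\small\parindent=0pt\parskip=3pt

[1] Bar-Lev, S.K. Discussion on paper by B. J{\o}rgensen, ``Exponential dispersion models''. J. Roy. Statist. Soc. Ser. B 49 (1987), 153--154.

[2] Bar-Lev, S.K. From counting to continuous natural exponential families. arXiv:2610.05478 (2026).

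[3] Barndorff-Nielsen, O.E. Information and Exponential Families in Statistical Theory. Wiley, Chichester (1978).

[4] Barndorff-Nielsen, O.E., Koudou, A.E. Cuts in natural exponential families. Theory Probab. Appl. 40 (1995).

[5] Brion, M. Sur l'image de l'application moment. Lecture Notes in Math. 1296, Springer (1987), 177--192.

[6] Casalis, M. Les familles exponentielles \`a variance quadratique homog\`ene sont des lois de Wishart sur un c\^one sym\'etrique. C. R. Acad. Sci. Paris S\'er. I 312 (1991), 537--540.

[7] Casalis, M. The $2d+4$ simple quadratic natural exponential families on $\R^d$. Ann. Statist. 24 (1996), 1828--1854.

[8] Cerveau, D., Mattei, J.-F. Formes int\'egrables holomorphes singuli\`eres. Ast\'erisque 97 (1982).

[9] de Fernex, T., Ein, L., Musta\c{t}\u{a}, M. Multiplicities and log canonical threshold. J. Algebraic Geom. 13 (2004), 603--615.

[10] Faraut, J., Kor\'anyi, A. Analysis on Symmetric Cones. Oxford University Press (1994).

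[11] Gendron, Q., Tahar, G. Isoresidual fibration and resonance arrangements. Lett. Math. Phys. 112 (2022).

[12] Graczyk, P., Ishi, H., Ko{\l}odziejek, B. Wishart laws and variance function on homogeneous cones. Probab. Math. Statist. 39 (2019), 337--360.

[13] Hassairi, A., Lajmi, S. Riesz exponential families on symmetric cones. J. Theoret. Probab. 14 (2001), 927--948.

[14] Hassairi, A., Letac, G. Simple cubic variance functions on $\R^n$, Part one. arXiv:2512.19303 (2025).

[15] Hassairi, A., Louati, M. Multivariate stable exponential families and Tweedie scale. J. Statist. Plann. Inference 139 (2009), 143--158.

[16] Hassairi, A., Louati, M. Mixture of the Riesz distribution with respect to the multivariate Poisson. arXiv:0901.1390 (2009).

[17] Letac, G. Lectures on Natural Exponential Families and their Variance Functions. Monografias de Matem\'atica 50, IMPA, Rio de Janeiro (1992).

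[18] Letac, G., Mora, M. Natural real exponential families with cubic variance functions. Ann. Statist. 18 (1990), 1--37.

[19] Letac, G., Weso{\l}owski, J. Laplace transforms which are negative powers of quadratic polynomials. Trans. Amer. Math. Soc. 360 (2008), 6475--6496.

[20] Morris, C.N. Natural exponential families with quadratic variance functions. Ann. Statist. 10 (1982), 65--80.

[21] Widder, D.V. The Laplace Transform. Princeton University Press (1941).

\endgroup
\end{document}
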